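# Completeness of Timed Abstraction on Hyperbolic Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study abstractions of flows by timed automata that are complete along trajectories. This means that every trajectory is described by a run and every run describes a trajectory, with the same timing and over arbitrarily long horizons. We determine which uniformly hyperbolic attractors have such an abstraction with small cells. If the strong stable and strong unstable manifolds are jointly integrable, one clock suffices, on arbitrarily fine partitions. If they are not, then below a fixed cell size no timed automaton is complete, whatever its number of clocks, its real constants and the shape of its cells.

The obstruction is a growth bound. A complete automaton with small cells allows only polynomially many time delays among the homoclinic orbits of a given length in a hyperbolic set. An attractor that is not jointly integrable has exponentially many. The bound excludes fine complete abstractions for geodesic flows of closed negatively curved manifolds, for Reeb flows of positive entropy on closed three-manifolds and, using known results on its structure, for the classical Lorenz attractor. An example shows that the criterion does not extend from attractors to horseshoes.

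## 1 Introduction

A timed automaton can replace a differential equation in a verification task if its runs reproduce the trajectories. The usual approach divides the state space into cells and uses clocks to bound the time spent in each cell. Such a model is sound when it misses no trajectory, and complete when it also invents none.

Wisniewski and Sloth [24] analysed completeness for systems without limit cycles, with cells bounded by level sets of Lyapunov-like functions. They found that these functions are tied to the invariant manifolds. Under a regularity assumption, a function that yields a complete abstraction is constant on the unstable manifold of an equilibrium. This concerns one construction, and an automaton with more clocks or other cells might escape it. Is there a geometric condition that *every* complete timed automaton imposes?

We answer this question for uniformly hyperbolic attractors. Two flows illustrate the answer. The first is the suspension of a hyperbolic toral automorphism with return time one. The second is the geodesic flow of a closed hyperbolic surface. Both have Markov partitions, so a finite graph captures the order in which cells are visited.

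The flows differ in timing. Follow a small quadrilateral whose sides lie alternately in strong stable and strong unstable manifolds. In the first flow the path closes up. In the second it returns to the initial trajectory slightly earlier or later. When all small quadrilaterals close up, the manifolds are called jointly integrable.

Theorem 1 states that this property decides the matter. A jointly integrable hyperbolic attractor has complete one-clock abstractions on arbitrarily fine partitions. Any other hyperbolic attractor has no complete abstraction below a fixed cell size. Consequently, if any timed automaton with small cells is complete, then there are local partitioning functions that are constant on both families of invariant manifolds. Throughout, completeness refers to whole trajectories. This differs from the equality of reachable sets used as the formal definition in [24]; see Remark 1.

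Timed automata [1] were used to approximate continuous systems in [22, 16, 20]. Sloth and Wisniewski [21] gave sound abstractions of Morse–Smale systems and complete abstractions of hyperbolic linear systems. In discrete time, finite-state approximation is closely related to shadowing [13]. For flows, shadowing permits a change of time, so it does not settle the question. We have found no published result that excludes all timed automata with real constants for a given chaotic flow.

Real constants are allowed in [24], and they are needed already for a closed orbit of irrational period. They are also the main difficulty. With irrational constants there is no finite region graph, and a timed automaton can simulate counter machines [17]. The usual pumping arguments therefore do not apply.

The sufficiency half of the theorem is close to classical material. It combines Bowen's coding [6] with the known relation between joint integrability and locally constant return times; compare [19, 2]. The new part is necessity, and three earlier ideas enter its proof. The effect of a path of a timed automaton is described by difference constraints, as in [7]. Counting such effects resembles the lower bounds for real-time counter machines in [11]. The range of the temporal distance and the timing of homoclinic orbits were used to study mixing in [9, 10].

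Section 2 collects the background, and Section 3 defines completeness. Section 4 partitions a jointly integrable set, and Section 5 builds its automaton. Section 6 proves the growth bounds and the main theorem, and gives applications and a counterexample. Section 7 concludes. Two technical lemmas are proved in the appendices.

### 1.1 Notation

The cardinality of a set $A$ is $|A|$, and the fractional part of a real number $a$ is $\{a\}$. Riemannian distance is denoted by $d$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Preliminaries

This section recalls what is needed about hyperbolic flows and timed automata.

### 2.1 Dynamical Systems

Let $f$ be a $C^2$ vector field on a Riemannian manifold $M$, with flow $\phi_t$ defined for all $t\in\mathbb R$.

**Definition 1 (Hyperbolic Attractor).** A *hyperbolic set* is a compact invariant set $\Lambda$ without equilibria that has a continuous invariant splitting $T_\Lambda M=E^s\oplus\mathbb Rf\oplus E^u$, where $E^s$ is uniformly exponentially contracted in forward time and $E^u$ in backward time.

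It is a *basic set* if it has a dense orbit, its closed orbits are dense in it, and it is the largest invariant set in some neighborhood. A *hyperbolic attractor* is a basic set that equals $\bigcap_{t\ge0}\phi_t(U)$ for some positively invariant neighborhood $U$.

A transitive Anosov flow is the case $\Lambda=M$. We use the following standard facts [5, 6, 12].

**(H1) Invariant manifolds.** Each point $x$ of a hyperbolic set has local strong stable and strong unstable discs $W^s_\eta(x)$ and $W^u_\eta(x)$ of small radius $\eta$. For some $\lambda>0$,
$$d(\phi_tx,\phi_ty)\le C\eta e^{-\lambda t}\qquad (y\in W^s_\eta(x),\ t\ge0),$$
and likewise for $W^u_\eta$ in backward time. A hyperbolic attractor contains the unstable discs of its points.

**(H2) Closing.** For a hyperbolic set $\Lambda$ and $\beta>0$, there is $\delta>0$ with the following property. If $x\in\Lambda$, $T$ is large and $d(\phi_Tx,x)<\delta$, then there are $z\in M$ and $P$ with $\phi_Pz=z$, $|P-T|<\beta$, and $d(\phi_tz,\phi_tx)<\beta$ for $0\le t\le T$.

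**(H3) Product structure.** Let $\Lambda$ be a basic set and let $\eta$ be small. For sufficiently close $q,p\in\Lambda$, there is a unique $\Delta(q,p)\in[-\eta,\eta]$ such that $W^s_\eta(\phi_{\Delta(q,p)}q)$ meets $W^u_\eta(p)$. The intersection is one point $[q,p]\in\Lambda$. Both $\Delta$ and $[\cdot,\cdot]$ are continuous.

**(H4) Density.** In a basic set, the points forward asymptotic to a given closed orbit are dense. So are the points backward asymptotic to it.

**(H5) Coding.** For a basic set $\Lambda$, there are a two-sided subshift of finite type $(\Sigma,S)$, a continuous roof function $r>0$, and a continuous surjection $\pi:\Sigma^r\to\Lambda$ that carries the suspension flow to $\phi_t$. Here
$$\Sigma^r=(\Sigma\times\mathbb R)\big/\big((\omega,t+r(\omega))\sim(S\omega,t)\big).$$
The points $z$ with $\pi^{-1}(\pi z)=\{z\}$ are dense in $\Sigma^r$.

By the uniqueness in (H3), $\Delta(q,p)$ does not change when $q$ moves in its strong stable disc or $p$ in its strong unstable disc. For the same reason,
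$$\Delta(\phi_aq,\phi_bp)=\Delta(q,p)-a+b \tag{1}$$
for $a,b$ in a bounded range, provided $d(q,p)$ and $|a-b|$ are small enough.

The next estimate is also standard. We need it for points $y$ outside $\Lambda$, so a proof is given in Appendix B. We decrease $\lambda$ if necessary.

**Lemma 1.** *Let $\Lambda$ be a hyperbolic set. There are $\epsilon_1,C>0$ such that the following holds for $\epsilon\le\epsilon_1$. If $x\in\Lambda$, $y\in M$ and $d(\phi_tx,\phi_ty)\le\epsilon$ for $a\le t\le b$, then there is $v$ with $|v|\le C\epsilon$ and*
$$d(\phi_{t+v}x,\phi_ty)\le C\epsilon\, e^{-\lambda\min(t-a,\,b-t)}\qquad(a\le t\le b).$$

### 2.2 Timed Automata

A *clock constraint* is a finite conjunction of conditions $c\bowtie\kappa$. Here $c$ is a clock, $\bowtie$ is one of $<,\le,=,\ge,>$, and $\kappa\ge0$ is any real number.

**Definition 2 (Timed Automaton).** A timed automaton has a finite set $E$ of locations, a finite set of clocks and a finite set of transitions. Each location has an invariant, which is a clock constraint. Each transition has a source, a target, a guard, which is again a clock constraint, and a set of clocks to reset.

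A *state* is a location together with nonnegative clock values that satisfy its invariant. The initial states are specified by a set of locations and a clock constraint for each of them.

A *path* is a finite sequence of delays and transitions. During a delay, all clocks increase at rate one and the invariant must hold. A transition takes no time, requires its guard, and sets the specified clocks to zero. The duration of a path is the sum of its delays. At the time of a transition, the path *visits* both the source and the target. A *run* is a path that starts in an initial state.

We allow nonzero initial clock values because a trajectory may start in the middle of a cell. Our impossibility results include automata whose clocks start at zero.

Let $Z$ be a set of pairs of states. We say that $Z$ *carries* the word of locations $e_0\cdots e_n$ if each pair in $Z$ has locations $(e_0,e_n)$ and is joined by a path of duration $n$ that visits $e_j$ at time $j$ for every $j$. One set may carry many words.

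**Lemma 2.** *For every timed automaton there are $C,\ell>0$ and families $\mathcal Z_n$, $n\ge1$, of sets of pairs of states, such that $|\mathcal Z_n|\le Cn^\ell$ and the following holds. Suppose a path of duration $n$ starts in $e_0$, ends in $e_n$, and visits $e_j$ at time $j$ for every $j$. Then some $Z\in\mathcal Z_n$ contains its pair of end states and carries $e_0\cdots e_n$.*

The proof is in Appendix A. Apart from the fact that paths can be cut and joined, this is the only property of timed automata used in the impossibility results.

## 3 Abstractions of Flows

We relate an automaton to a flow by attaching a subset of $M$ to each location.

**Definition 3 (Abstraction).** An *abstraction* is a timed automaton in which each location is labelled by a subset of $M$, called its *cell*. We use the same letter for a location and its cell. The *mesh* is the largest diameter of a cell. A run *describes* $x\in M$ if $\phi_tx\in e$ whenever the run visits $e$ at time $t$.

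Let $X\subseteq M$.

1. The abstraction is **sound** on $X$ if, for all $x\in X$ and $T>0$, some run of duration $T$ describes $x$.
2. It is **complete** on $X$ if it is sound on $X$ and every run describes some point of $M$.

Cells may overlap or coincide, and need not be regular in any sense. Taking balls of radius $\epsilon$ as cells gives the approximate notion in which runs and trajectories track each other within $\epsilon$. Our impossibility results hold in this generality.

Our construction gives more regular cells. We say that the cells form a *partition* of a compact set $\Lambda$ if their union is $\Lambda$, each is the closure of its interior in $\Lambda$, and these interiors are disjoint.

**Remark 1.** The formal definition in [24] compares, at each time, the cells reached by the flow with the locations reached by the automaton. On a topologically mixing attractor, an open initial set meets every cell of a partition at all large times. That comparison then says nothing about long-term behavior. Definition 3 compares timed histories, as is needed to transfer real-time properties. We make no impossibility claim about the reachable-set notion.

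## 4 Partitioning the Attractor

In this section and the next, $\Lambda$ is any basic set.

**Definition 4 (Joint Integrability).** The set $\Lambda$ is *jointly integrable* if there is $\delta>0$ such that $\Delta(x^u,x^s)=0$ whenever $x\in\Lambda$, $x^u\in W^u_\delta(x)\cap\Lambda$ and $x^s\in W^s_\delta(x)\cap\Lambda$.

The number $\Delta(x^u,x^s)$ is the *temporal distance*. It is the time by which the quadrilateral of the introduction fails to close.

In [24], completeness requires all trajectories to take the same time between two level sets of a partitioning function. The following local version also includes constancy on both invariant manifolds.

**Definition 5 (Isochronous Partitioning Function).** A continuous function $\varphi$ on a relatively open subset of $\Lambda$ is an *isochronous partitioning function* if $\varphi(\phi_tx)=\varphi(x)-t$ for small $t$, and $\varphi$ is constant on the intersections of its domain with local strong stable and strong unstable discs.

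**Proposition 1.** *The following are equivalent.*

1. *$\Lambda$ is jointly integrable.*
2. *For all sufficiently close $x,y,z\in\Lambda$,*
$$\Delta(x,z)=\Delta(x,y)+\Delta(y,z). \tag{2}$$
3. *Every point of $\Lambda$ lies in the domain of an isochronous partitioning function.*

*Proof.* Assume 1. Put $y^u=[x,y]$ and $y^s=\phi_{-\Delta(y,z)}[y,z]$. These points lie close to $y$, in its strong unstable and strong stable discs. By (1),
$$0=\Delta(y^u,y^s)=\Delta\big(\phi_{\Delta(x,y)}x,\ \phi_{-\Delta(y,z)}z\big)=\Delta(x,z)-\Delta(x,y)-\Delta(y,z).$$

Assume 2, and put $\varphi=\Delta(\cdot,y)$ near $y$. It decreases at unit rate by (1). If $x,x'$ lie in one strong stable or strong unstable disc, then $\Delta(x,x')=0$, and (2) gives $\varphi(x)=\varphi(x')$.

Assume 3. By compactness, every sufficiently small quadrilateral lies in the domain of one function $\varphi$. Its two pairs of sides give
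$$\varphi([x^u,x^s])=\varphi(x^s)=\varphi(x),\qquad \varphi([x^u,x^s])=\varphi(x)-\Delta(x^u,x^s).$$
Hence $\Delta(x^u,x^s)=0$. ∎

Two functions on $\Sigma$ are *cohomologous* if they differ by $\psi\circ S-\psi$ with $\psi$ continuous. Positive cohomologous roof functions give suspension flows that are conjugate with time preserved.

**Lemma 3.** *If $\Lambda$ is jointly integrable, then the roof function of any coding as in (H5) is cohomologous to a positive locally constant function.*

*Proof.* Write $\pi\omega$ for $\pi(\omega,0)$, and fix a large $m$. Choose one sequence in each cylinder on the coordinates $-m,\dots,m$. Let $\hat\omega$ be the chosen sequence in the cylinder of $\omega$. The function $\psi(\omega)=\Delta(\pi\omega,\pi\hat\omega)$ is continuous.

Suppose $\omega$ and $\omega'$ agree on the coordinates $-m,\dots,m+1$. By (2) and (1),
$$\psi(\omega)-\psi(\omega')=\Delta(\pi\omega,\pi\omega'),$$
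$$\psi(S\omega)-\psi(S\omega')=\Delta(\pi\omega,\pi\omega')-r(\omega)+r(\omega').$$
Thus $r_0=r+\psi\circ S-\psi$ is locally constant. The average $\frac1k\sum_{j<k}r_0\circ S^j$ is locally constant and cohomologous to $r_0$. It is at least $\min r-\frac2k\max|\psi|$, which is positive for large $k$. ∎

For a jointly integrable set, we may therefore take $r$ locally constant in (H5). Choose $m\ge2$ so large that $r$ depends only on the coordinates $-m,\dots,m$ and $\Sigma$ is defined by its words of length $2m+1$.

**Definition 6 (Cell).** For a word $w$ of length $2m+1$ occurring in $\Sigma$, put $h_w=r(w)/m$. For $0\le j<m$, define
$$B_{w,j}=\{(\omega,t)\in\Sigma^r\mid \omega_{-m}\cdots\omega_m=w,\ \ jh_w\le t\le(j+1)h_w\},\qquad e_{w,j}=\pi(B_{w,j}).$$

**Lemma 4.** *The cells $e_{w,j}$ form a partition of $\Lambda$, and their diameters tend to zero as $m\to\infty$.*

*Proof.* The cells cover $\Lambda$, and their diameters tend to zero by uniform continuity. Each box $B=B_{w,j}$ is the closure of its interior, and this interior meets no other box. The set
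$$O_B=\Lambda\setminus\pi(\Sigma^r\setminus\operatorname{int}B)$$
is open in $\Lambda$, lies in $\pi(B)$, and meets no other cell. It contains $\pi z$ whenever $z\in\operatorname{int}B$ and $\pi^{-1}(\pi z)=\{z\}$. By (H5), $O_B$ is therefore dense in $\pi(B)$. Hence each cell is the closure of its interior, and the interiors are disjoint. ∎

## 5 Generation of a Timed Automaton with One Clock

The time spent in each box is constant, so one clock can measure it.

**Definition 7 (Generated Automaton).** The automaton $\mathcal A_m$ is given as follows.

- **Locations:** the cells $e_{w,j}$. Every state is initial.
- **Clock:** a single clock $c$.
- **Invariants:** $c\le h_w$ in $e_{w,j}$.
- **Transitions:** from $e_{w,j}$ to $e_{w,j+1}$ if $j<m-1$, and from $e_{w,m-1}$ to $e_{w',0}$ if the last $2m$ symbols of $w$ are the first $2m$ symbols of $w'$. Each transition has the guard $c\ge h_w$ and resets $c$.

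**Proposition 2.** *If the basic set $\Lambda$ is jointly integrable, then $\mathcal A_m$ is complete on $\Lambda$.*

*Proof.* Lift a point of $\Lambda$ to $\Sigma^r$. Its orbit passes through a sequence of boxes permitted by the transitions, and each full passage through $B_{w,j}$ takes time $h_w$. Start the clock at the height of the lifted point above the bottom of its box. The resulting runs describe the point.

Conversely, the words visited by a run overlap consistently, so they are consecutive windows of some $\omega\in\Sigma$. Suppose the run starts in $e_{w,j}$ with clock value $c_0$. Then it describes $\pi(\omega,jh_w+c_0)$. ∎

## 6 Necessity of Joint Integrability

We now start from an arbitrary complete abstraction. Let $\Lambda$ be a hyperbolic set containing a closed orbit $\gamma(t)=\phi_t(\gamma(0))$ of least period $\tau$.

A point $x$ that is forward asymptotic to $\gamma$ has an asymptotic phase $\theta^+(x)\in\mathbb R/\tau\mathbb Z$, defined by
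$$d\big(\phi_tx,\gamma(t+\theta^+(x))\big)\to0\qquad(t\to+\infty).$$
A backward asymptotic point has a phase $\theta^-(x)$, defined in the same way with $t\to-\infty$.

**Definition 8 (Delay).** The *delay* of a point $x$ homoclinic to $\gamma$ is
$$\sigma(x)=\theta^-(x)-\theta^+(x)\in\mathbb R/\tau\mathbb Z.$$
It is constant along the orbit. An *$\epsilon$-excursion of length $n$* is a homoclinic point $x\in\Lambda$ with $\theta^-(x)=0$ and
$$d(\phi_tx,\gamma(t))\le\epsilon\quad(t\le0),\qquad d(\phi_tx,\gamma(t-\sigma(x)))\le\epsilon\quad(t\ge n).$$
The set of delays of all such excursions is $D_\epsilon(n)$.

If the automaton can exchange two excursions with different delays, then repeated exchanges accumulate a visible timing error. This gives the following bound.

**Proposition 3.** *Let $X$ contain every closed orbit that lies in some fixed neighborhood of the hyperbolic set $\Lambda$. There is $\epsilon_0>0$, depending only on the flow, $\Lambda$ and $\gamma$, with the following property. If $\epsilon\le\epsilon_0$ and an abstraction of mesh at most $\epsilon$ is complete on $X$, then*
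$$|D_\epsilon(n)|\le|\mathcal Z_n|\qquad(n\ge1).$$
*In particular, $|D_\epsilon(n)|$ grows at most polynomially.*

*Proof.* In this proof, $C$ depends only on the flow, $\Lambda$ and $\gamma$. Suppose the inequality fails for some $n$. Choose a set $F$ of $|\mathcal Z_n|+1$ $\epsilon$-excursions of length $n$ with distinct delays.

*Step 1: an excursion that can always be exchanged.* Say that $Z\in\mathcal Z_n$ *fits* $x\in F$ if $Z$ carries a word $e_0\cdots e_n$ with $d(\phi_jx,e_j)\le\epsilon$ for all $j$. At most $|\mathcal Z_n|$ elements of $F$ can be the only element fitted by some $Z$. Hence there is $x\in F$ such that every $Z$ that fits $x$ also fits another element of $F$.

For each $x'\in F\setminus\{x\}$, the difference $\sigma(x)-\sigma(x')$ is nonzero. Choose an integer $\nu(x')\ge1$ such that
$$\nu(x')\big(\sigma(x)-\sigma(x')\big)\ \text{ has distance at least }\tau/4\text{ from }0\text{ in }\mathbb R/\tau\mathbb Z. \tag{3}$$
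Put $N=\sum_{x'}\nu(x')$. These choices remain fixed.

*Step 2: a trajectory that repeats $x$.* Let $L$ be a large multiple of $\tau$. Below, $o(1)$ refers to $L\to\infty$. Choose $T\in[n+L,n+L+\tau)$ with $T\equiv\sigma(x)$ modulo $\tau$. Both $\phi_{-L}x$ and $\phi_Tx$ tend to $\gamma(0)$. By (H2), there is $z\in X$ with $\phi_Pz=z$, $P=L+T+o(1)$, and $d(\phi_tz,\phi_tx)=o(1)$ on $[-L,T]$.

This estimate extends to the larger window
$$J=\big[-\tfrac32L,\ T+\tfrac12L\big].$$
Indeed, $P\equiv\sigma(x)+o(1)$. By periodicity, both trajectories are $o(1)$-close to $\gamma(t)$ on the added interval at the left, and to $\gamma(t-\sigma(x))$ on the one at the right.

By soundness, a run of duration $(N+2)P$ describes $z$. Call $[kP,kP+n]$ the $k$th *block*. The window $kP+J$ contains this block and meets no other block.

*Step 3: the exchange.* Apply Lemma 2 to the part of the run in each block $k=1,\dots,N$. This gives a set $Z_k\in\mathcal Z_n$ that contains the pair of end states of the block. For large $L$, it fits $x$. By Step 1, it also fits another excursion.

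By the choice of $N$, some $x'\ne x$ is fitted by $Z_k$ for at least $\nu(x')$ indices $k$. Select exactly $\nu(x')$ of these blocks. In each, replace the path by one with the same end states and duration that follows a word witnessing that $Z_k$ fits $x'$. The result is again a run. By completeness, it describes some $y\in M$.

For $1\le k\le N+1$, put $x_k=x'$ if block $k$ was replaced, and $x_k=x$ otherwise. We claim that
$$d(\phi_{kP+t}y,\phi_tx_k)\le C\epsilon\qquad(t\in J). \tag{4}$$
Outside the replaced blocks, the trajectories of $y$ and $z$ share a cell at every time. They are therefore $\epsilon$-close, which proves (4) when $x_k=x$.

Now let $x_k=x'$. At $t=0,1,\dots,n$, the distance in (4) is at most $2\epsilon$. Between these times it is at most $C\epsilon$, since the flow is Lipschitz near $\Lambda$ on bounded time intervals.

For $t\notin[0,n]$, it remains to show that $\phi_tx$ and $\phi_tx'$ are $C\epsilon$-close. For $t\le0$, both are $\epsilon$-close to $\gamma(t)$. At $t=n$, both are within $\epsilon$ of the final cell of the block, so
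$$d\big(\gamma(n-\sigma(x)),\gamma(n-\sigma(x'))\big)\le5\epsilon.$$
Since $\gamma$ is an embedded circle, the two delays differ by at most $C\epsilon$. This gives the estimate for all $t\ge n$ and proves (4).

*Step 4: the accumulated delay.* If $\epsilon_0$ is small, Lemma 1 applies to (4). The times $-L$ and $P-L$ are at distance at least $L/2-o(1)$ from the ends of $J$. Hence there are $v_k$ with $|v_k|\le C\epsilon$ and
$$d(\phi_{kP+t}y,\phi_{t+v_k}x_k)=o(1)\qquad\text{for }t=-L\text{ and }t=P-L.$$
At these times $x_k$ is $o(1)$-close to $\gamma$. Since $L\equiv0$ and $P-L\equiv\sigma(x)+o(1)$, we obtain
$$d\big(\phi_{kP-L}y,\ \gamma(v_k)\big)=o(1),$$
$$d\big(\phi_{(k+1)P-L}y,\ \gamma(v_k+\sigma(x)-\sigma(x_k))\big)=o(1).$$
Comparing consecutive windows gives
$$v_{k+1}\equiv v_k+\sigma(x)-\sigma(x_k)+o(1)\pmod\tau.$$
Sum over $k=1,\dots,N$. As $N$ is fixed,
$$v_{N+1}-v_1\equiv\nu(x')\big(\sigma(x)-\sigma(x')\big)+o(1)\pmod\tau.$$
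The left side has absolute value at most $C\epsilon$. If $C\epsilon_0<\tau/8$, this contradicts (3) for large $L$. ∎

The opposite bound uses the fact that an attractor contains whole unstable discs.

**Proposition 4.** *Let $\Lambda$ be a hyperbolic attractor that is not jointly integrable. For every closed orbit $\gamma\subseteq\Lambda$ and every $\epsilon>0$, there is $\mu>0$ such that $|D_\epsilon(n)|\ge e^{\mu n}$ for all large $n$.*

*Proof.* We approximate each temporal distance by an alternating sum of four delays. Fix a small $\eta$ in (H1) and (H3). Constants may now depend on $\epsilon$.

By (H4), there is a finite set of points forward asymptotic to $\gamma$ that is dense enough in $\Lambda$ for (H3) to apply. Given $q\in\Lambda$, choose $w$ in this set close to $\phi_nq$, and put
$$q_n^+=\phi_{-n}[w,\phi_nq].$$
Then $d(\phi_tq_n^+,\phi_tq)\le C\eta e^{-\lambda(n-t)}$ for $t\le n$. After time $n$, the trajectory of $q_n^+$ converges to $\gamma$ at a rate independent of $q$ and $n$.

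Reversing time assigns to each $p\in\Lambda$ a point $p_n^-$ with $d(\phi_tp_n^-,\phi_tp)\le C\eta e^{-\lambda(n+t)}$ for $t\ge-n$. Before time $-n$, its trajectory converges backward to $\gamma$ at a uniform rate.

Let $q,p$ be close and $n$ large. Put $z=[q,p]$ and $z_n=[q_n^+,p_n^-]$. The point $z_n$ is homoclinic to $\gamma$, and
$$\sigma(z_n)=\theta^-(p_n^-)-\theta^+(q_n^+)-\Delta(q_n^+,p_n^-)\ \in\ D_\epsilon(2n+n_0) \tag{5}$$
for an integer $n_0$ independent of $q,p,n$. We claim that
$$|\Delta(q_n^+,p_n^-)-\Delta(q,p)|\le Ce^{-\lambda n/2}. \tag{6}$$

The trajectories of $z$ and $z_n$ are $C\eta$-close on $[-n,n]$, because both follow $p$ in the past and $q$ in the future. By Lemma 1, there is a small $v$ with
$$d(\phi_{t+v}z,\phi_tz_n)\le Ce^{-\lambda n/2}\qquad\text{at }t=\pm n/2.$$
At $t=-n/2$, both $\phi_tz$ and $\phi_tz_n$ are within $Ce^{-\lambda n/2}$ of $\phi_tp$. Since $f$ does not vanish on $\Lambda$, it follows that $|v|\le Ce^{-\lambda n/2}$. At $t=n/2$, the same two points are within $Ce^{-\lambda n/2}$ of $\phi_{t+\Delta(q,p)}q$ and $\phi_{t+\Delta(q_n^+,p_n^-)}q$, respectively. This proves (6).

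Since $\Lambda$ is not jointly integrable, there are arbitrarily close $x,x^u,x^s$ as in Definition 4 with $\Delta(x^u,x^s)\ne0$. A small unstable disc at $x$ containing $x^u$ is connected and lies in $\Lambda$. On this disc, the function $q\mapsto\Delta(q,x^s)$ is continuous, vanishes at $x$, and is nonzero at $x^u$. Its range therefore contains an interval $I$ of positive length.

For $q$ in the disc, $\Delta(q,x)=\Delta(x,x^s)=\Delta(x,x)=0$. Thus
$$\Delta(q,x^s)=\Delta(q,x^s)-\Delta(q,x)-\Delta(x,x^s)+\Delta(x,x).$$
Apply (5) and (6) to the four terms on the right. The phases $\theta^\pm$ cancel. Modulo $\tau$, every point of $I$ is therefore within $Ce^{-\lambda n/2}$ of an alternating sum of four elements of $D_\epsilon(2n+n_0)$. Consequently,
$$|D_\epsilon(2n+n_0)|^4\ge C^{-1}e^{\lambda n/2}.$$
The sets $D_\epsilon(n)$ increase with $n$, and the result follows. ∎

We can now state the main result.

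**Theorem 1.** *Let $\Lambda$ be a hyperbolic attractor of a $C^2$ vector field. There is $\epsilon_0>0$ such that the following are equivalent.*

1. *Some abstraction of mesh at most $\epsilon_0$ is complete on $\Lambda$. It may have any number of clocks, arbitrary real constants and overlapping cells.*
2. *$\Lambda$ is jointly integrable.*
3. *Every point of $\Lambda$ lies in the domain of an isochronous partitioning function.*
4. *For every $\epsilon>0$, there is an abstraction of mesh at most $\epsilon$ that is complete on $\Lambda$, has one clock, and whose cells form a partition of $\Lambda$.*

*Proof.* Fix a closed orbit $\gamma\subseteq\Lambda$. Since $\Lambda$ is the largest invariant set in a neighborhood, Proposition 3 applies with $X=\Lambda$ and provides $\epsilon_0$. If 1 holds, then $|D_{\epsilon_0}(n)|$ grows at most polynomially, and Proposition 4 gives 2. Statements 2 and 3 are equivalent by Proposition 1. Statement 2 implies 4 by Lemma 4 and Proposition 2. Finally, 4 implies 1. ∎

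Proposition 3 does not require an attractor. It therefore also applies to flows that merely contain a suitable horseshoe.

**Corollary 1.** *In each of the following cases, there is $\epsilon_0>0$ such that no abstraction of mesh at most $\epsilon_0$ is complete on $X$.*

1. *$X$ is a closed connected manifold with a smooth contact Anosov flow. This includes the geodesic flow on the unit tangent bundle of any closed manifold of negative sectional curvature.*
2. *$X$ is a closed three-manifold with a smooth Reeb flow of positive topological entropy. This includes the unit-speed geodesic flow of every smooth Riemannian metric on a closed orientable surface of genus at least two.*
3. *$X$ is the attractor of the Lorenz equations with the classical parameters $10$, $28$, $8/3$.*

*Proof.* (1) The flow preserves volume and is therefore transitive. For an Anosov flow, joint integrability implies that $E^s\oplus E^u$ is integrable [19]. Here this bundle is the contact structure, which is not integrable. Theorem 1 applies.

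For (2) and (3), we use a hyperbolic set generated by two branches of a return map, with symbols $1$ and $2$. Let $\gamma$ have the itinerary $\cdots111\cdots$. For $i\in\{1,2\}$ and $w\in\{1,2\}^n$, let $x_{i,w}$ be the point of the cross-section with past $\cdots11i$ and future $w11\cdots$. For fixed $\epsilon$, its orbit contains an $\epsilon$-excursion of length at most $Cn$. By Proposition 3, it suffices to show that the differences
$$A(w)=\sigma(x_{2,w})-\sigma(x_{1,w})$$
take exponentially many values.

(2) Positive entropy of a smooth nonsingular three-dimensional flow gives such a horseshoe in a rectangle transverse to the flow [14, 15]. The stated geodesic flows have positive entropy by [8]. The point $x_{i,w}$ is the intersection of an unstable curve $U_i$ with a stable curve $V_w$, and distinct words give disjoint stable curves.

The contact form $\alpha$ equals one on $f$. By invariance, it vanishes on strong stable and strong unstable manifolds. Hence $d\theta^-=\alpha$ along $U_i$ and $d\theta^+=\alpha$ along $V_w$. Up to sign, $A(w)-A(w')$ is therefore the integral of $\alpha$ around the quadrilateral bounded by $U_1,U_2,V_w,V_{w'}$.

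By Stokes' theorem, this is the area of the quadrilateral for $d\alpha$, which is an area form on the rectangle. For fixed $w'$, these signed areas are $2^n$ distinct real numbers in a bounded interval. They give at least $2^n/C$ values modulo $\tau$.

(3) We use the following structure of the Lorenz attractor, established in [23, 4, 3]. It has an induced return map on a cross-section foliated by strong stable leaves. The map contracts the leaves, and the return time is constant on them. The quotient is a uniformly expanding interval map with full branches.

Moreover, the uniform nonintegrability condition of [3] holds. There are $a,C>0$ such that arbitrarily high iterates, with return time $R$, have two inverse branches $h_1,h_2$ satisfying
$$|(R\circ h_2-R\circ h_1)'|\ge a,\qquad |(R\circ h_i)'|\le C.$$
These two branches generate a compact invariant subset of $X$ without equilibria, which is hyperbolic [18]. The attractor $X$ contains all closed orbits near this subset.

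Let $y_*$ be the fixed point of $h_1$, and put $y_w=h_{w_1}\circ\cdots\circ h_{w_n}(y_*)$. The points $x_{1,w}$ and $x_{2,w}$ lie on the leaf $y_w$, so they have the same forward phase. Summing their past return times gives $A(w)\equiv\Psi(y_w)$, where
$$\Psi(y)=\sum_{k\ge0}\big(R(h_1^kh_2y)-R(h_1^kh_1y)\big).$$
For a sufficiently high iterate, the terms with $k\ge1$ contribute at most $a/2$ to $|\Psi'|$. Thus $\Psi$ is bounded and injective. There are at least $2^{n-1}$ distinct points $y_w$, so $A$ takes at least $2^n/C$ values. ∎

It is natural to ask whether Theorem 1 holds for every basic set. It does not. The next example uses irrational constants to abstract a horseshoe that is not jointly integrable.

**Example 1.** Choose rapidly increasing integers $q_1<q_2<\cdots$, each dividing the next. Put
$$\alpha=\sum_j\frac1{q_j},\qquad \beta=\sum_k\{q_k\alpha\},\qquad Q_k=q_1+\cdots+q_k.$$
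With sufficiently fast growth, $\alpha\in(0,1)$ is irrational, $\beta<1/2$, and $\sum_{i>k}\{q_i\alpha\}\le\exp(-Q_{k+1}^2)$ for $k\ge1$. Define
$$g(n)=\max\big\{\{j\alpha\}\ \big|\ j\in\mathbb Z,\ 0\le j\alpha\le n,\ \{j\alpha\}<\beta\big\},\qquad g(\infty)=\beta.$$
For $Q_k\le n<Q_{k+1}$, the choice $j=Q_k$ shows that
$$0<\beta-g(n)\le e^{-n^2}. \tag{7}$$

Take Smale's horseshoe diffeomorphism of the sphere, affine on its two strips, with symbols $0$ and $1$. Put $r(\omega)=1$ if $\omega_0=0$. Put $r(\omega)=1+g(n)$ if $\omega_0=1$ and this symbol is immediately preceded by exactly $n\le\infty$ zeros.

The part of the horseshoe belonging to a finite $n$ is at distance at least $C^{-n-1}$ from the rest. By (7), a sum of bump functions extends $r$ to a positive $C^\infty$ function on the sphere. The suspension with this roof is a smooth flow with a basic set $\Lambda$.

The closed orbit with repeating word $0^n1$ has period $n+1+g(n)$. For a locally constant roof, this period would be affine in $n$ for large $n$. By (7) it is not, so Lemma 3 shows that $\Lambda$ is not jointly integrable.

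Nevertheless, three clocks $a,b,c$ can time every word $0^n1$ exactly. Reset all three at its start, and reset them again whenever they reach $1,\alpha,1$, respectively. Simultaneous resets are made by one transition. During the zeros, also reset $c$ whenever $b$ is reset while $a<\beta$ and $c<1/2$.

Suppose $c$ lags behind $a$ by $u\in[0,\beta)$ modulo one. The test at time $j\alpha$ then succeeds exactly when $u\le\{j\alpha\}<\beta$, and the new lag is $\{j\alpha\}$. After $n$ zeros, the lag is therefore $g(n)$. End the symbol $1$ at the first instant, at least one time unit after its start, at which $c$ reaches one. Its duration is $1+g(n)$.

To obtain an abstraction, let the location store $\omega_{-m}\cdots\omega_m$ and guess one new symbol at each shift. With a fourth clock, it also counts the elapsed multiples of $1/m$ in the current symbol. A run starts with any word and any admissible count. Until the first symbol $1$ has ended, it uses only the fourth clock and replaces $g(n)$ by $g(\min(n,m))$, which the stored word determines. Afterwards it uses the exact mechanism above.

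A run and a trajectory with the same symbols and initial count differ in timing by at most $1/m+\beta-g(m)$, at all times. We may thus take balls as cells, with radii tending to zero as $m\to\infty$. Hence $\Lambda$ has complete abstractions of arbitrarily small mesh, with four clocks and overlapping cells.

## 7 Conclusion

On a hyperbolic attractor, completeness along trajectories with small cells is equivalent to joint integrability of the strong invariant manifolds. When this holds, one clock with constant passage times is enough. When it fails, additional clocks, irrational constants and other cell shapes do not help. The link between completeness and invariant manifolds found in [24] for one construction thus has a counterpart, on these attractors, for all timed automata.

For the flows in Corollary 1, every sufficiently fine sound abstraction has spurious runs. For general horseshoes, polynomial growth of the number of delays is necessary for arbitrarily fine complete abstractions, and joint integrability is sufficient. Example 1 shows that joint integrability is not necessary, and an exact criterion for horseshoes remains open.

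## A Paths of Timed Automata

*Proof of Lemma 2.* Suppose the automaton has $k$ clocks and nonzero constants $\kappa_1,\dots,\kappa_p$. Choose an integer $q\ge1$ such that $h=1/q$ is smaller than all of these constants.

**The constraints.** Consider a path as in the lemma. Insert a *mark* at each time $0,h,2h,\dots,n$. Place the mark at the integer time $j$ where the path visits $e_j$, and place the first and last marks at the ends of the path. List the marks and transitions in order, and call them *events*.

Introduce one real variable for the time of each event. For each clock, introduce one more variable for a fictitious reset at or before the first mark. This variable encodes the initial value of the clock.

A clock value at an event is the difference between the time of that event and the time of the last reset. Impose the following conditions:

- the events occur in the listed order, and the fictitious resets do not come after the first mark;
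- consecutive marks differ by $h$;
- each guard holds at its transition;
- each invariant holds at both ends of each delay.

Invariants are convex, so the last condition makes them hold throughout the delays. All the conditions are strict or weak inequalities that bound a difference of two variables by $0$, $\pm h$ or $\pm\kappa_i$. The given path is a solution. Every solution, translated to start at time zero, is a path of duration $n$ that visits $e_j$ at time $j$.

Let $Z$ be the set of pairs of end states of these solutions. It contains the given pair and carries $e_0\cdots e_n$. Let $\mathcal Z_n$ be the family of all sets obtained in this way. It remains to bound $|\mathcal Z_n|$, although the number of events is unbounded.

**Removing redundant constraints.** Call a variable *essential* if it belongs to a mark, or to the last reset of some clock before some mark. This includes the fictitious resets. There are at most
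$$K=(k+1)(qn+1)$$
essential variables.

Consider a comparison of a clock with some $\kappa_i$, and suppose that the relevant reset is not essential. Then no mark separates the reset from the comparison. The order and mark conditions force the clock value to be at most $h<\kappa_i$. Since the comparison holds on the given path, it must be an upper bound, and it is redundant. Delete all such comparisons. Every remaining inequality with a nonzero bound involves an essential variable.

**Counting.** The end states are determined by their locations and by $2k+2$ *terminal* variables, some of which may coincide. These are the first mark, the last mark, and the last reset of each clock before each of these two marks.

Regard the inequalities as weighted directed edges. A system of difference constraints is solvable exactly when it has no simple cycle whose weight is negative, or is zero with a strict edge. Our system is solvable. It follows that prescribed terminal values extend to a solution exactly when they satisfy the inequalities obtained by summing along simple paths between terminals.

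Thus $Z$ is determined by $e_0$, $e_n$ and the strongest such inequality for each ordered pair of terminals, including whether it is strict or absent.

A simple path uses at most two edges at each essential variable. It therefore has at most $2K$ edges of nonzero weight. Its weight is an integer combination of $h,\kappa_1,\dots,\kappa_p$ with coefficients in $[-2K,2K]$. Hence
$$|\mathcal Z_n|\le|E|^2\Big(2(4K+1)^{p+1}+1\Big)^{(2k+2)^2},$$
which is polynomial in $n$. ∎

## B Nearby Trajectories of Hyperbolic Flows

*Proof of Lemma 1.* Choose $T>0$ such that $D\phi_T$ has norm at most $1/4$ on $E^s$, and $D\phi_{-T}$ has norm at most $1/4$ on $E^u$. Put $x_k=\phi_{a+kT}x$ for $0\le k\le N=\lfloor(b-a)/T\rfloor$.

Near $x_k$, use the coordinates $(t,\xi)\mapsto\phi_t(\exp_{x_k}\xi)$, where $\xi\in E^s\oplus E^u$ has the norm $\max(|\xi^s|,|\xi^u|)$. In these coordinates, $\phi_T$ has the form
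$$(t,\xi)\mapsto\big(t+g_k(\xi),P_k(\xi)\big).$$
Here $g_k(0)=0$, $P_k(0)=0$, and $DP_k(0)$ is the restriction of $D\phi_T$. The maps $g_k$, $P_k$ and $P_k^{-1}$ have uniformly bounded and equicontinuous derivatives near zero.

Let $(t_k,\xi_k)$ be the coordinates of $\phi_{a+kT}y$. They have size at most $C\epsilon$. If $\epsilon_1$ is small, then for $0<k<N$,
$$|\xi_k^s|\le\tfrac12|\xi_{k-1}|,\qquad |\xi_k^u|\le\tfrac12|\xi_{k+1}|.$$
Hence $|\xi_k|\le\frac12\max(|\xi_{k-1}|,|\xi_{k+1}|)$. Iterating gives
$$|\xi_k|\le C\epsilon\,2^{-\min(k,N-k)}.$$

Also $|t_{k+1}-t_k|=|g_k(\xi_k)|\le C|\xi_k|$. Put $v=t_{\lfloor N/2\rfloor}$. Summing from the middle index gives $|t_k-v|\le C\epsilon\,2^{-\min(k,N-k)}$. This proves the estimate at the times $a+kT$, for any $\lambda\le(\log2)/T$. It extends to the remaining times because the flow is Lipschitz near $\Lambda$ on time intervals of length $T$. ∎
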